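\documentclass[reqno,12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diam}{diam}

\title[Particle-Efficiency of ProxiCBO]{Valley Sliding: ProxiCBO Provably Needs Fewer Particles than Proximal Gradient or CBO Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

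\begin{abstract}
ProxiCBO alternates a consensus-based optimization (CBO) step with a proximal gradient (PG) step. In experiments on single-photon lidar it needs fewer particles than either step alone. We prove such an advantage for the algorithm as it is implemented. The objectives are likelihoods with outliers, which are flat except for valleys of width about $\eps$ that meet at the minimizer. A number of particles independent of $\eps$ finds the minimizer in $O(\eps^{-2}\log(1/\eps))$ iterations, in every dimension $d$ and at every inverse temperature. The failure probability is exponentially small in the number of particles. By contrast, multistart PG needs at least $\eps^{-d+o(1)}$ particles. CBO, when held by a spurious minimum, needs at least $\eps^{2-d+o(1)}$ particles if $d\ge3$ and order $\log(1/\eps)$ if $d=2$. The gain arises because the gradient step keeps a particle inside a valley while the consensus step moves it along that valley.
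\end{abstract}
\maketitle

\section{Introduction}

We study how many particles are needed to solve the composite problem
\begin{equation}\label{obj}
\min_{v\in\R^d}\{\CE(v):=f_\eps(v)+\iota_K(v)\},
\end{equation}
where $\iota_K$ is the indicator function of a compact convex set. Near the true parameter, which we place at the origin, the data term has the form
\begin{equation}\label{model}
-\sum_{j=1}^M\log\left(1+\frac{\beta}{\eps}\exp\left(-\frac{(\ip{a_j}{v}-\eps\xi_j)^2}{2\eps^2}\right)\right).
\end{equation}
Here $a_j\in\R^d$, $\xi_j\in\R$ and $\beta>0$ are fixed, and $\eps$ is small. Up to a constant, \eqref{model} is the negative log-likelihood of linear measurements, each of which is either accurate to within about $\eps$ or a uniformly distributed outlier~\cite{mlesac}. Each measurement cuts a narrow valley around a hyperplane into an otherwise flat landscape. In single-photon lidar the measurements are photon detection times and $\eps$ is the pulse width.

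Zhang, Ma, Kitichotkul, Rapp and Boufounos~\cite{proxicbo} introduced ProxiCBO, which combines consensus-based optimization (CBO) with the proximal gradient method (PG). On lidar problems they found it more particle-efficient than both multistart PG and projected CBO. In one of their experiments, 60 particles almost always locate a pulse of width $0.1$~ns in a window of $500$~ns. Their non-convex convergence theorem does not address this observation. It passes through the limit of infinitely many particles and treats the gradient force as an error term.

We ask whether the combination can provably need far fewer particles than both of its parts. The answer is yes. For \eqref{obj}, ProxiCBO needs a bounded number of particles as $\eps\to0$.

\subsection{Contributions}
\begin{itemize}
\item We prove that ProxiCBO with $N$ particles solves \eqref{obj} with probability at least $1-(1-p)^{\lfloor N/4\rfloor}$, where $p>0$ depends neither on $\eps$ nor on the inverse temperature (Theorem~\ref{main}). The result concerns the discrete alternating scheme of~\cite{proxicbo}. It uses no mean-field limit and allows any number of spurious minima.
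\item We prove that the same initial particles do not suffice for the two parts separately (Theorem~\ref{lower}). Multistart PG needs almost $\eps^{-d}$ particles. In the presence of a spurious minimum, CBO needs almost $\eps^{2-d}$ for $d\geq 3$, and order $\log(1/\eps)$ for $d=2$.
\item We show that static and Doppler single-photon lidar, with known signal and background levels, fit this setting (Section~\ref{sec:examples}).
\end{itemize}

\subsection{Related Work}
CBO was introduced in~\cite{pinnau,carrillo18}. Anisotropic noise comes from~\cite{carrillo21}, projection onto a constraint set from~\cite{bae}, and a gradient drift with its own noise from~\cite{riedl}. ProxiCBO~\cite{proxicbo} replaces the gradient by the proximal gradient mapping.

General convergence guarantees, both through the mean-field limit~\cite{fkr,beddrich,proxicbo} and for a finite swarm~\cite{byeon}, rest on the mass that the initial law gives to a neighborhood of the minimizer. For \eqref{obj} the relevant mass is $\eps^{d+o(1)}$, so these guarantees degenerate as $\eps\to0$. The long-time bounds of~\cite{bianchi} are also for large swarms. Recent work uses separability to improve the dependence on the dimension~\cite{bonandin,fiedler}. Our objectives need not be separable, and we study the dependence on the width of the minimum. We know of no earlier proof that a gradient-based CBO method needs asymptotically fewer particles than both of its components.

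Several ideas below have precedents. A diffusing particle finds a small target faster if it first sticks to a set of lower dimension. This is the reduction of dimensionality of Adam and Delbr\"uck~\cite{adam}. A walk that remains on every hyperplane it meets is the basis of the Lovett--Meka algorithm~\cite{lovett}. Choi and Koo~\cite{choi} used the fact that, in one dimension, two CBO particles on opposite sides of a minimizer must reach it or converge to it. Our task is to make these ideas work when sticking is produced only by the gradient step, and when the noise is controlled by a consensus point that can switch it off. The lower bound for CBO combines the classical superharmonic estimate for hitting a small ball with a variance estimate in the style of~\cite{carrillo18}.

\subsection{Organization}
Section~\ref{sec:method} describes the algorithms and the mechanism. Section~\ref{sec:theory} states the results and derives the main theorem from two propositions. Section~\ref{sec:examples} gives examples. The remaining proofs are in the appendix.

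\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm, $B_r(v)$ for the open ball, $B_r=B_r(0)$, $\Pi_K$ for the projection onto $K$, and $D(v)=\mathrm{diag}(v)$. Asymptotic notation refers to $\eps\to0$. A quantity is $O(\eps^\infty)$ if it is $O(\eps^k)$ for every $k$. The constants $c,C>0$ may change from line to line. They never depend on $\eps$, $N$, $\alpha$ or the sequence of consensus points.

\section{Methodology}\label{sec:method}

\subsection{The Three Algorithms}
The particles $V_0^1,\dots,V_0^N$ are drawn independently from a law $\rho_0$ on $K$. For $\alpha\in[0,\infty)$, the consensus point is
\[
m_n=\frac{\sum_i e^{-\alpha\CE(V^i_n)}V^i_n}{\sum_i e^{-\alpha\CE(V^i_n)}}.
\]
For $\alpha=\infty$ it is the best particle, with ties resolved by the smallest index. Let
\[
P_\mu(v)=\Pi_K(v-\mu\nabla f_\eps(v)),\qquad G_\mu(v)=(v-P_\mu(v))/\mu .
\]
\emph{ProxiCBO} \cite[Algorithm~1]{proxicbo} is the iteration
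\begin{equation}\label{alg}
\begin{aligned}
Y^i_n&=V^i_n-\lambda_1(V^i_n-m_n)\Delta t+\sqrt{\Delta t}\left(\sigma_1D(V^i_n-m_n)Z_n^{i,1}+\sigma_2D(G_\mu(V^i_n))Z_n^{i,2}\right),\\
V^i_{n+1}&=P_\mu(Y^i_n),
\end{aligned}
\end{equation}
where $\mu=\lambda_2\Delta t$ and the $Z$'s are independent standard Gaussian vectors. \emph{Multistart PG} is $V^i_{n+1}=P_\mu(V^i_n)$. \emph{Projected CBO} is $V^i_{n+1}=\Pi_K(Y^i_n)$ with $\sigma_2=0$.

Each algorithm returns the best point $\widehat v$ among all the iterates $V^i_n$. Given a tolerance $\delta>0$, a run \emph{succeeds} if $\CE(\widehat v)<\min\CE+\delta$.

\subsection{Valley Sliding}
The following picture is only motivation. A PG particle does not move on the flat part of the landscape or along a valley floor, so it must start close to the minimizer. A CBO particle other than the leader diffuses across the valleys, so it must hit a very small ball directly.

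A ProxiCBO particle that meets a valley is held there by the gradient step, and it continues to diffuse along the floor. It then meets a second valley, diffuses along the intersection, and so on. One search of codimension $d$ is replaced by $d$ searches of codimension one, each with a success probability bounded below. The valleys of \eqref{model} have depth about $\log(1/\eps)$. This is why a fixed value of $\lambda_2$ is enough to hold a particle.

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Constants}\label{sec:constants}
The depth and the width of a valley are measured by
\[
L=\log(\beta/\eps),\qquad h=\eps\sqrt L .
\]
Put $A=\sum_j\|a_j\|^2$ and
\[
s_j(v)=\frac{\ip{a_j}{v}-\eps\xi_j}{h},\qquad \psi(s)=-\frac1L\log\left(1+e^{L(1-s^2/2)}\right),
\]
\[
W=\sum_j\psi(s_j),\qquad F=h\nabla W=\sum_j\psi'(s_j)a_j,\qquad J(v)=\{j:s_j(v)^2\le2\}.
\]
Thus \eqref{model} equals $LW$, and $J(v)$ lists the valleys that contain $v$. Note that $s_j(v)=\ip{a_j}{v}/h+o(1)$. Under Assumption~\ref{assump}(iv) below, there is a constant $R_1$ such that, for small $\eps$,
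\begin{equation}\label{R1}
\|v\|\ge R_1h\quad\Longrightarrow\quad \#\{j:|s_j(v)|\le2\}\le d-1 .
\end{equation}

\subsection{Main Result}

\begin{assumption}\label{assump}
(i) $K$ is compact and convex and contains a ball $B_{r_0}$. Also $f_\eps\in C^1(\R^d)$ and $\sup_K\|\nabla f_\eps\|=o(\eps^{-2})$.\\
(ii) The $C^2(B_{r_0})$ norm of $f_\eps-LW$ is $O(\eps^\infty)$.\\
(iii) $f_\eps\ge-(M-\frac12)L$ on $K\setminus B_{r_0}$.\\
(iv) $M\ge d$, and any $d$ of the vectors $a_j$ are linearly independent. The dual basis $a_1^\dagger,\dots,a_{d-1}^\dagger$ of $a_1,\dots,a_{d-1}$ in their span consists of vectors with no zero coordinate.
\end{assumption}

Condition (iii) ensures that the global minimizer $v^*$ lies near the origin. Apart from this, the landscape outside $B_{r_0}$ is almost unrestricted, and it contains the valleys of the outliers. Condition (iv) holds for almost every $(a_1,\dots,a_M)$ with $M\ge d$.

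For ProxiCBO we fix $\lambda_1,\lambda_2,\sigma_1,\bar\sigma>0$ and $\gamma\in(0,1/A]$, and we take
\begin{equation}\label{params}
\mu=\lambda_2\Delta t=\gamma\eps^2,\qquad 0\le\sigma_2\le\bar\sigma\mu .
\end{equation}
This is the usual PG step size, since the Hessian of \eqref{model} is at most $A\eps^{-2}I$. A bound $\sigma_2=O(\mu)$ is also implied by the hypothesis of \cite[Theorem~3.1]{proxicbo}.

\begin{theorem}\label{main}
Let Assumption~\ref{assump} and \eqref{params} hold, and let the support of $\rho_0$ contain a neighborhood of the origin. There is $c_*>0$, depending only on $\gamma$ and the $a_j$, with the following property. If
\begin{equation}\label{cold}
\sigma_1^2\diam(K)^2\le c_*\lambda_2,
\end{equation}
then there is $p>0$ such that, for every $\delta>0$, every $\eps<\eps_0(\delta)$, every $N$ and every $\alpha\in[0,\infty]$,
\[
\P(\text{ProxiCBO succeeds within $n_\eps$ iterations})\ge1-(1-p)^{\lfloor N/4\rfloor},
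\qquad n_\eps=\left\lceil\frac{2L}{\lambda_1\Delta t}\right\rceil .
\]
On this event $\|\widehat v-v^*\|\le C\sqrt\delta\,\eps$. The bound remains valid if further particles are added anywhere in $K$, or if $(m_n)$ is replaced by any non-anticipating sequence in $K$.
\end{theorem}

The measurement errors are of order $\eps$, so the optimization error is an arbitrarily small fraction of the statistical scale. Condition \eqref{cold} asks for a strong gradient force. The hypothesis of \cite[Theorem~3.1]{proxicbo} points the other way: for fixed $\lambda_1$, it would require $\lambda_2=O(\eps^2)$ here.

\begin{theorem}\label{lower}
Let Assumption~\ref{assump} hold and let $\rho_0$ have a bounded density. Fix $\delta,k>0$ and allow $\eps^{-k}$ iterations. The following statements hold for small $\eps$ and all $N$.
\begin{itemize}
\item[(a)] Multistart PG with any step $\mu\le2\eps^2/A$ succeeds with probability at most $CN\eps^dL^{d/2}$.
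\end{itemize}
For projected CBO, fix any $\lambda_1,\sigma_1>0$ with $3\sigma_1^2<2\lambda_1$, and let $\Delta t=O(\eps^2)$. If $d\ge3$, fix $q\in(0,d-2)$.
\begin{itemize}
\item[(b)] Let $\bar v=\bar v_\eps$ minimize $f_\eps$ over $K\setminus B_{R_1h}$, and suppose that its coordinates are bounded away from zero. Add a particle $V_0^0=\bar v$, and take $\alpha=\infty$. Then projected CBO succeeds with probability at most $CN/L$ if $d=2$, and at most $CN\eps^q$ if $d\ge3$.
\item[(c)] Let $d\ge3$, and let $\bar v$ be a fixed point with no zero coordinate. Suppose that the minimum of $f_\eps$ over $K\setminus B_{R_1h}$ is attained everywhere on a fixed ball $B_{\eta_0}(\bar v)\subset K$. Then, for every $\alpha\in[0,\infty)$, projected CBO succeeds with probability at most
\[
C_0\left(\int\|v-\bar v\|^2\,d\rho_0\right)^{1/2}+CN\eps^q,
\]
where $C_0$ does not depend on $\rho_0$.
\end{itemize}
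\end{theorem}

Part (b) describes a swarm that already holds the best spurious solution. Part (c) describes independent particles whose initial law is centered on a wrong minimum. Together with Theorem~\ref{main}, parts (a) and (c) give the following separation, which is proved in Section~\ref{sec:decoy}.

\begin{corollary}\label{cor}
Let $d\ge3$, $0<q<d-2$ and $\delta,k>0$. There are a problem family satisfying Assumption~\ref{assump}, an initial law, common parameters and an integer $N_0$ for which the following holds. For small $\eps$, all $\alpha\in[0,\infty)$ and all $N_0\le N\le\eps^{-q}$, ProxiCBO succeeds within $n_\eps$ iterations with probability at least $0.99$. Multistart PG and projected CBO each succeed within $\eps^{-k}$ iterations with probability at most $0.01$.
\end{corollary}

The gain is not merely an exchange of particles for iterations. With $N_0$ particles, ProxiCBO uses $O(\eps^{-2}L)$ function and gradient evaluations in total. This is less than the number of particles needed by PG when $d\ge3$, and less than the number needed by CBO when $d\ge5$.

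\begin{remark}
The results have several limits. The constant $p$ depends on the dimension, the geometry and the parameters, and the proof gives no useful numerical value. The CBO lower bounds use a spurious minimum, and we do not prove one without it. Accelerated PG is not treated. Finally, since $m_n$ is arbitrary in Theorem~\ref{main}, the advantage proved here comes from the drift and noise of the consensus step. It does not come from the Gibbs weights.
\end{remark}

\subsection{Trapping in the Valleys}
The first ingredient is deterministic. Under small perturbations, gradient descent on $W$ can move only to intersections of more valleys.

\begin{proposition}\label{ratchet}
For every sufficiently small $\kappa>0$ there is $\nu\in(0,\kappa)$, depending only on $\kappa$, $\gamma$ and the $a_j$, such that the following holds for small $\eps$. Let $(y_n)$ satisfy
\begin{equation}\label{perturbed}
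\|y_{n+1}-y_n+\gamma hF(y_n)\|\le\nu h .
\end{equation}
Say that a \emph{phase} begins at the first time, after the previous phase if there is one, at which $\|F(y_n)\|\le2\nu/\gamma$. It continues for as long as $\|F(y_n)\|\le\kappa$. Then:
\begin{itemize}
\item[(i)] Every run of times outside the phases has at most $C$ steps, each of length $O(h)$.
\item[(ii)] During a phase, the set $J=J(y_n)$ and the signs of $s_j(y_n)$, $j\notin J$, are constant. Also $|s_j(y_n)|\le C_1\sqrt\kappa$ for $j\in J$, where $C_1$ depends only on the $a_j$.
\item[(iii)] $|J|$ increases strictly from each phase to the next.
\item[(iv)] If $|J|\ge d$ in a phase, then $|s_j(y_n)|\le1$ for all $j\le M$, and the phase never ends.
\end{itemize}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:ratchet}.
\end{proof}

\subsection{Four Particles with an Arbitrary Consensus Point}
Let $e$ be a unit vector orthogonal to $a_1,\dots,a_{d-1}$. The first $d-1$ valleys meet along the line $\R e$. For $\ell>0$, set
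\[
x^1=\ell e,\qquad x^2=2\ell e,\qquad x^3=-\ell e,\qquad x^4=-2\ell e .
\]

\begin{proposition}\label{four}
Let Assumption~\ref{assump}, \eqref{params} and \eqref{cold} hold, with a suitable $c_*$. For every $\ell\in(0,r_0/100]$ there is $\eta\in(0,\ell)$ such that the following holds for every $\delta>0$ and $\eps<\eps_0(\delta)$. Let four particles start at points $V^i_0\in B_\eta(x^i)$ and follow \eqref{alg}, with any non-anticipating sequence $m_n\in K$. With probability at least $1/2$, one of them satisfies $\CE(V^i_n)<\CE(v^*)+\delta$ for some $n\le n_\eps$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:four}.
\end{proof}

The reason for using four particles is that the consensus point can freeze one of them, but not two separated ones at once. So at least one particle on each side of the origin reaches the line. The drift of the distance between those two does not involve $m_n$.

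\subsection{Proof of the Main Result}
\begin{proof}[Proof of Theorem~\ref{main}]
Form $\lfloor N/4\rfloor$ groups of four particles, with states $X^g_n\in K^4$. The groups are dependent through $m_n$, so we bound each by its worst case. One step of a group is a map $\Phi(x,m,Z)$ that is continuous in $(x,m)$. Let $\mathcal S$ be the relatively open set of $x\in K^4$ in which some particle has objective value below $\CE(v^*)+\delta$. Define
\[
u_{n_\eps}=\one_{\mathcal S^c},\qquad u_n(x)=\one_{\mathcal S^c}(x)\max_{m\in K}\E\,u_{n+1}(\Phi(x,m,Z)).
\]
The maximum of a jointly upper semicontinuous function over a compact metric space is upper semicontinuous in the remaining variable, and it has a Borel maximizer \cite[Proposition~7.33]{bertsekas}. With Fatou's lemma, this shows by backward induction that every $u_n$ is upper semicontinuous. It also shows that $u_0(x)$ is the failure probability of a group started at $x$ under some Borel feedback rule for $m_n$.

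Choose $\ell\le r_0/100$ with $B_{3\ell}\subset\operatorname{supp}\rho_0$. Proposition~\ref{four} gives
\[
\E\,u_0(X_0^g)\le1-p,\qquad p:=\frac12\prod_{i=1}^4\rho_0(B_\eta(x^i))>0 .
\]
Given the past, which includes $m_n$, the groups take their next steps independently. Hence
\[
\Xi_n=\one\{\text{no group has visited $\mathcal S$ before time $n$}\}\prod_gu_n(X^g_n)
\]
is a nonnegative supermartingale. Failure implies $\Xi_{n_\eps}=1$, so its probability is at most $\E\,\Xi_0\le(1-p)^{\lfloor N/4\rfloor}$. The bound on $\|\widehat v-v^*\|$ follows from Lemma~\ref{landscape}(c).
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Example 1: Single-Photon Lidar}
Consider the Doppler model of \cite[Section~4.2]{proxicbo}, with Gaussian pulses of standard deviation $\eps$ sent at distinct times $t_k\neq0$. Assume that the reflectivity $S$ and the background level $b_0$ are known. In terms of the time of flight $\tau$, the velocity $\mathsf v$ and the speed of light $\mathsf c$, use the parameters
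\[
\theta_1=\frac{\mathsf c\tau}{\mathsf c-\mathsf v},\qquad \theta_2=\frac{\mathsf c+\mathsf v}{\mathsf c-\mathsf v},
\]
restricted to a compact box with the true value $\theta^\circ$ in its interior. Up to a constant, the negative log-likelihood of the detection times $\mathcal T$ is
\[
-\sum_{t\in\mathcal T}\log\Big(1+\frac\beta\eps\sum_k e^{-(\theta_1+\theta_2t_k-t)^2/(2\eps^2)}\Big),\qquad\beta=\frac{S}{b_0\sqrt{2\pi}} .
\]
The $M$ signal photons arrive at times $\theta_1^\circ+\theta_2^\circ t_{k_j}+\eps\xi_j$. Fix the $k_j$, the $\xi_j$ and the background detections, and put $v=\theta-\theta^\circ$ and $a_j=(1,t_{k_j})$.

In the limit $\eps=0$, each pair $(t,k)$ defines a line $\theta_1+\theta_2t_k=t$. Almost surely, only the $M$ signal pairs give lines through $\theta^\circ$. Taking $r_0$ smaller than the distance to all the other lines gives Assumption~\ref{assump}(ii). The gradient is $O(\sqrt L/\eps)$, which gives (i). Condition (iv) holds if $M\ge2$ and no pulse returns two photons. Suppose finally that no other point of the box lies on $M$ of the lines, which is an identifiability condition. By compactness, $f_\eps\ge-(M-1)L-O(1)$ outside $B_{r_0}$, which gives (iii).

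So the number of particles that ProxiCBO needs stays bounded as the pulse narrows, while multistart PG needs at least order $\eps^{-2}/L$. In the situation of Theorem~\ref{lower}(b), projected CBO needs at least order $L$. Static lidar is the case $d=1$, $a_j=1$, in which multistart PG needs at least order $\eps^{-1}L^{-1/2}$ particles.

\subsection{Example 2: Robust Regression with a Wrong Initial Guess}\label{sec:decoy}
\begin{proof}[Proof of Corollary~\ref{cor}]
Take $K=[-2,2]^d$, $r_0=1/2$, $\bar v=(1,\dots,1)$ and any $a_j$ satisfying Assumption~\ref{assump}(iv). Let $\chi$ be smooth, with values in $[0,1]$, equal to $1$ on $B_{1/4}(\bar v)$ and supported in $B_{1/2}(\bar v)$. Set
\[
f_\eps=(1-\chi)LW-(d-\tfrac12)L\chi .
\]
By \eqref{R1} and Lemma~\ref{landscape}(b), $W\ge-(d-1)-o(1)$ outside $B_{R_1h}$. So Assumption~\ref{assump} and the hypothesis of Theorem~\ref{lower}(c) hold. Choose parameters satisfying \eqref{params}, \eqref{cold} and $3\sigma_1^2<2\lambda_1$. Apply Theorem~\ref{lower} with an exponent in $(q,d-2)$. Let $\rho_0$ have a positive bounded density on $K$, concentrated enough near $\bar v$ that the first term in (c) is below $0.005$. Then choose $N_0$ from Theorem~\ref{main}.
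\end{proof}

\appendix
\section*{Appendix}
Appendix~\ref{app:landscape} collects the properties of the landscape. Appendices~\ref{app:ratchet}, \ref{app:four} and~\ref{app:lower} prove Proposition~\ref{ratchet}, Proposition~\ref{four} and Theorem~\ref{lower}. Throughout, $\eps$ is taken small after all other constants have been chosen.

\section{Technical Lemma on the Landscape}\label{app:landscape}

\begin{lemma}\label{landscape}
(a) $\psi'(s)=s\,w(s)$, where $0<w<1$ and $w(s)\ge1/2$ for $s^2\le2$. Moreover $\psi''\le1$ and $|\psi'(s)|\le\min\{2,|s|e^{L(1-s^2/2)}\}$.

(b) Under Assumption~\ref{assump}(iv), uniformly on $\R^d$,
\begin{equation}\label{levels}
W=-|J|+\frac12\sum_{j\in J}s_j^2+o(1),\qquad \sum_{j\in J}s_j^2\le C\|F\|+o(1),
\end{equation}
where $C$ depends only on the $a_j$.

(c) Let Assumption~\ref{assump} hold, and let $Q=\{v:|s_j(v)|\le1\text{ for all }j\}\subset B_{R_1h}$. Then $\eps^2\nabla^2f_\eps=\sum_ja_ja_j^\top+o(1)$ on $Q$. For fixed $\delta$ and small $\eps$, the set $\{\CE<\min\CE+\delta\}$ lies in the interior of $Q$. In particular $v^*$ is unique, $\nabla f_\eps(v^*)=0$, and
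\[
c\|v-v^*\|^2\le\eps^2(\CE(v)-\CE(v^*))\le C\|v-v^*\|^2\qquad\text{on }Q .
\]
\end{lemma}
\begin{proof}
(a) Differentiation gives $w(s)=(1+e^{-L(1-s^2/2)})^{-1}$ and $\psi''=w-Ls^2w(1-w)$. The stated bounds follow.

(b) The first formula holds because $|\psi(s)-\min\{s^2/2-1,0\}|\le(\log2)/L$. For the second, suppose first that $\|v\|\ge R_1h$. The indices with $|s_j|>2$ contribute $o(1)$ to $F$. By \eqref{R1}, the remaining $a_j$ are linearly independent. Hence
\[
\sum_{j\in J}s_j^2\le4\sum_{j\in J}\psi'(s_j)^2\le C\|F\|^2+o(1),
\]
and $F$ is bounded. If $\|v\|<R_1h$, then
\[
R_1\|F\|\ge\ip{F}{v/h}=\sum_js_j^2w(s_j)+o(1)\ge\frac12\sum_{j\in J}s_j^2+o(1).
\]

(c) For $|s|\le1$ we have $1-w(s)\le e^{-L/2}$, so $\psi''=1+o(1)$. This gives the Hessian. By (b), $W=-M+\frac12\sum_j\min\{s_j^2,2\}+o(1)$. Thus $f_\eps(0)=(-M+o(1))L$. By Assumption~\ref{assump}(ii) and (iii), $f_\eps\ge(-M+\frac12-o(1))L$ on $K$ outside the interior of $Q$. The remaining claims follow because $Q$ is convex.
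\end{proof}

\section{Proof of Proposition~\ref{ratchet}}\label{app:ratchet}

Since $\psi''\le1$ and $A\le1/\gamma$,
\[
W(y+hz)\le W(y)+\ip{F(y)}{z}+\frac{\|z\|^2}{2\gamma}
=W(y)-\frac\gamma2\|F(y)\|^2+\frac{\|z+\gamma F(y)\|^2}{2\gamma}.
\]
Hence \eqref{perturbed} implies
\begin{equation}\label{descent}
W(y_{n+1})\le W(y_n)-\frac\gamma2\|F(y_n)\|^2+\frac{\nu^2}{2\gamma}.
\end{equation}
We take $\nu<\kappa$ with $2\nu/\gamma<\kappa$.

(i) If $\|F(y_n)\|>2\nu/\gamma$, then $W$ decreases by at least $\nu^2/\gamma$. This is the case at every time outside the phases. Since $W$ and $F$ are bounded, (i) follows.

(ii) During a phase, \eqref{levels} gives $|s_j|\le C_1\sqrt\kappa$ for $j\in J(y_n)$. One step changes $s_j$ by at most $\sqrt A(\gamma\kappa+\nu)$. Take $\kappa$ so small that both quantities are below $1/4$. Then each $s_j$ stays in one of the intervals $(-\infty,-\sqrt2)$, $[-\frac14,\frac14]$, $(\sqrt2,\infty)$.

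(iii) We claim that $W\le-|J|+C\nu$ throughout a phase and at the first time $n_1$ after it, with $C$ depending only on $\gamma$ and the $a_j$. If $\|F(y_n)\|\le2\nu/\gamma$, as at the start of the phase, then \eqref{levels} and \eqref{descent} give the claim at times $n$ and $n+1$. Otherwise $W(y_{n+1})\le W(y_n)$. So the claim follows by induction.

Since $\|F(y_{n_1})\|>\kappa$, choosing $\nu$ small in terms of $\kappa$ gives
\begin{equation}\label{drop}
W(y_{n_1+1})\le-|J|-\gamma\kappa^2/4 .
\end{equation}
Then $W$ keeps decreasing until the next phase begins. If $J'$ is the set of that phase, then $W\ge-|J'|-o(1)$ at its start. Hence $|J'|>|J|$.

(iv) If $|J|\ge d$, then (ii) and linear independence give $\|y_n\|\le C\sqrt\kappa\,h$, with $C$ depending only on the $a_j$. For small $\kappa$ this forces $|s_j|\le1$ for all $j$, so $|J|=M$. Now \eqref{drop} is impossible, because $W\ge-M-o(1)$. \qed

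\section{Proof of Proposition~\ref{four}}\label{app:four}

Call a phase with $J=\{1,\dots,d-1\}$ a \emph{line phase}, and a phase with $|J|\ge d$ the \emph{final phase}. Write $z(y)=y-\ip{e}{y}e$. In a line phase, $\|z(y_n)\|\le C\sqrt\kappa\,h$, with $C$ depending only on the $a_j$. Fix $\kappa$ so small that, in addition to Proposition~\ref{ratchet},
\begin{equation}\label{kappa}
\sqrt A\,\|z(y_n)\|\le h/4\ \text{ in a line phase},\qquad \sqrt A(\gamma+1)\kappa\le1/4 .
\end{equation}
Take the corresponding $\nu$, and set $c_*=\nu^2/(36\gamma)$.

\medskip\noindent\textbf{Step 0: Truncation.}
For the four particles, replace by zero every Gaussian coordinate whose absolute value exceeds $3\sqrt L$, and keep the same sequence $m_n$. Up to time $n_\eps$ this changes the trajectories with probability at most $Cn_\eps e^{-9L/2}=o(1)$. The truncated variables are centered and have variance in $[\frac12,1]$.

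Let $\CF_n$ contain the history up to $Y_n$, $V_{n+1}$ and $m_{n+1}$. Put $U_n^i=V^i_{n+1}-m_{n+1}$. If $Y_n^i\in B_{3r_0/4}$, the gradient step has length $O(h)$ and the projection is inactive. Therefore
\begin{equation}\label{rec}
Y^i_{n+1}=Y^i_n-\gamma hF(Y^i_n)-\lambda_1U^i_n\Delta t+\zeta^i_{n+1}+O(\eps^\infty).
\end{equation}
Here $\sigma_2\|G_\mu(V^i_{n+1})\|\le\bar\sigma\mu\|\nabla f_\eps(V^i_{n+1})\|\le Ch$. So, given $\CF_n$, the noise $\zeta^i_{n+1}$ has independent centered coordinates with
\begin{equation}\label{var}
\tfrac12\sigma_1^2(U^i_n)_k^2\,\Delta t\le\E[(\zeta^i_{n+1})_k^2\mid\CF_n]\le\left(\sigma_1^2(U^i_n)_k^2+Ch^2\right)\Delta t .
\end{equation}
Since $L\Delta t=\gamma h^2/\lambda_2$, condition \eqref{cold} gives
\[
\|\zeta^i_{n+1}\|\le3(\sigma_1\diam K+Ch)\sqrt{L\Delta t}\le(\nu/2+o(1))h .
\]
Thus $(Y^i_n)$ satisfies \eqref{perturbed} while it stays in $B_{3r_0/4}$. The times at which its phases begin and end are stopping times.

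\medskip\noindent\textbf{Step 1: One particle on each side reaches the line.}
By Assumption~\ref{assump}(iv), $\ip{a_j}{e}\ne0$ for $j\ge d$. Fix $c_0\in(0,\frac14]$ so that, on $B_{2c_0\ell}(x^i)$ and for $j\ge d$, the number $\ip{a_j}{v}$ has the sign of $\ip{a_j}{x^i}$ and is bounded away from zero. On these balls, the valleys $j\ge d$ contribute $O(\eps^\infty)$ to $F$.

\emph{Clocks.} Define
\[
\theta^i_n=\sum_{l<n}\|U^i_l\|^2\Delta t,\qquad\theta_n=\sum_{i=1}^4\theta^i_n .
\]
Let $\tau$ be the first time at which $\theta_n\ge\Theta\eta^2$ or some $Y^i_n$ lies outside $B_{c_0\ell}(x^i)$. We will choose $\Theta$ first and $\eta$ afterwards. No other constant in this step depends on $\Theta$ or $\eta$.

The differences $U^i_n-U^j_n=V^i_{n+1}-V^j_{n+1}$ do not involve the consensus point. Before $\tau$, all of them have norm at most $5\ell$, and $U^1_n-U^2_n$ and $U^3_n-U^4_n$ have norm at least $\ell/3$. It follows that, for a universal constant $c_2>0$,
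\begin{equation}\label{share}
\min\{\theta^1_\tau+\theta^2_\tau,\ \theta^3_\tau+\theta^4_\tau\}\ge c_2\max\{\theta_\tau,\ \ell^2\tau\Delta t\}.
\end{equation}
Also $\theta_\tau\le2\Theta\eta^2$. If $\eta$ is small in terms of $\Theta$ and $\ell$, we obtain
\begin{equation}\label{drift}
\tau\Delta t\le1,\qquad \lambda_1\sum_{n<\tau}\|U^i_n\|\Delta t\le\lambda_1(\tau\Delta t\,\theta_\tau)^{1/2}\le C\Theta\eta^2/\ell\le\eta .
\end{equation}

\emph{One phase.} Fix a particle $i$ and omit its index from $Y$, $U$ and $\zeta$. Consider a phase with $J\subsetneq\{1,\dots,d-1\}$ that begins at a time $n_0<\tau$, with $\|z(Y_{n_0})\|\le r$ for some $r\ge\eta$. Condition on $\CF_{n_0}$.

For $j<d$ outside $J$, let $\varsigma_j$ be the sign of $s_j$ in this phase. Let $E$ be the span of the vectors $\varsigma_ja^\dagger_j$ for these $j$, and let $\CC\subset E$ be the open cone that they generate. Let $\CC^*\subset E$ be the nonempty open cone of vectors that have positive inner product with each generator. The two cones intersect. Otherwise some nonzero $y\in E$ would satisfy $\ip{y}{\cdot}\ge0$ on $\CC$ and $\ip{y}{\cdot}\le0$ on $\CC^*$. The first inequality puts $y$ in the closure of $\CC^*$, and the second then gives $y=0$.

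By Assumption~\ref{assump}(iv), $E$ lies in no coordinate hyperplane. So there is a unit vector $b\in\CC\cap\CC^*$ with no zero coordinate. We fix one such $b$ for each of the finitely many choices of $J$ and signs. It has three properties.
\begin{itemize}
\item Since $b\in\CC$, we have $\ip{a_j}{b}=0$ for $j\in J$, and $\varsigma_j\ip{a_j}{b}>0$ for the other $j<d$. Hence $\ip{b}{F(Y_n)}\ge-O(\eps^\infty)$ during the phase, up to time $\tau$.
\item During the phase, $z(Y_n)=\sum_{j<d}\ip{a_j}{Y_n}a_j^\dagger$ is within $Ch$ of $\CC$. Since $b\in\CC^*$ and $b\perp e$, we get $\ip{b}{Y_n}\ge c\|z(Y_n)\|-Ch$.
\item By \eqref{var}, $\E[\ip{b}{\zeta_{n+1}}^2\mid\CF_n]\ge c\|U_n\|^2\Delta t$.
\end{itemize}
Let $\mathsf M_n=\sum_{l=n_0+1}^n\ip{b}{\zeta_l}$. The first two properties, \eqref{rec} and \eqref{drift} give a constant $C_2$ such that
\begin{equation}\label{cone}
c\|z(Y_n)\|<C_2r+\mathsf M_n\qquad\text{for all $n\le\tau$ in the phase.}
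\end{equation}

For $H\ge1$, let $\tau_1$ be the minimum of $\tau$ and the exit time of $\mathsf M$ from $(-C_2r,Hr)$. The increments of $\mathsf M$ are $O(h)$, so $\mathsf M_{\tau_1}$ is a centered variable in $[-2C_2r,2Hr]$. Consequently
\[
\P(\mathsf M_{\tau_1}\ge Hr)\le2C_2/H,\qquad c\,\E[\theta^i_{\tau_1}-\theta^i_{n_0}]\le\E\,\mathsf M_{\tau_1}^2\le4C_2Hr^2 .
\]
By \eqref{cone}, the phase has ended by the time $\mathsf M$ exits at the lower end. So, with probability at least $1-C/H$, the part of the phase up to $\tau$ has $\|z(Y_n)\|\le CHr$ and adds at most $H^2r^2$ to $\theta^i$.

\emph{All phases.} Each particle has at most $d-1$ phases before its line phase. The gaps change its position and its clock by $o(1)$. Choose $H$ so that the exceptional probabilities above sum to at most $1/10$, and apply the estimate to the phases in turn, starting from $r=2\eta$. We obtain a constant $R$ with the following property. With probability at least $9/10$, up to time $\tau$, every particle satisfies $\|z(Y^i_n)\|\le R\eta$ and accumulates at most $R^2\eta^2$ on its clock before its line phase begins. Now set $\Theta=3R^2/c_2$.

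Before $\tau$ we have $\ip{e}{F(Y^i_n)}=O(\eps^\infty)$. So $\ip{e}{Y^i_n}$ moves by at most $2\eta$ plus a martingale whose second moment is at most $C\Theta\eta^2$. Take $\eta$ small. By Doob's inequality, outside a further event of probability $1/10$, no particle has left $B_{c_0\ell}(x^i)$ at time $\tau$. Then $\theta_\tau\ge\Theta\eta^2$.

By \eqref{share}, one of the particles $1,2$ and one of the particles $3,4$ have $\theta^i_\tau>R^2\eta^2$. Both have therefore begun their line phases. Neither line phase has ended, since Proposition~\ref{ratchet} would then place the particle within $O(h)$ of the origin. Denote these particles by $Y^+$ and $Y^-$. This step fails with probability at most $1/5$.

\medskip\noindent\textbf{Step 2: The two particles close in on the origin.}
Let $X_n=\ip{e}{Y^+_n-Y^-_n}$, so that $X_\tau\le5\ell$. Let $\tau_2$ be the first time after $\tau$ at which one of the two line phases has ended or $X_n\ge r_0/2$.

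For $\tau\le n<\tau_2$ and $j\ge d$, the number $s_j(Y_n^\pm)$ keeps the sign of $\pm\ip{a_j}{e}$ and has absolute value above $\sqrt2$. Together with \eqref{kappa}, this gives
\[
\pm\ip{e}{F(Y^\pm_n)}\ge0,\qquad \pm\ip{e}{Y^\pm_n}\ge h/\sqrt A .
\]
In particular, both particles stay in $B_{3r_0/4}$, and $X_n\ge2h/\sqrt A$. By \eqref{kappa}, a step taken during a phase has length at most $h/(4\sqrt A)$, so also $X_{\tau_2}>0$. The consensus point cancels in the drift of the difference. Hence, for $\tau\le n<\tau_2$,
\[
\E[X_{n+1}\mid\CF_n]=(1-\lambda_1\Delta t)\ip{e}{V^+_{n+1}-V^-_{n+1}}
\le(1-\lambda_1\Delta t)(X_n+O(\eps^\infty))\le e^{-3\lambda_1\Delta t/4}X_n .
\]
So $X$, stopped at $\tau_2$, is a nonnegative supermartingale. It reaches $r_0/2$ with probability at most $10\ell/r_0\le1/10$. Moreover, Markov's inequality gives
\[
\P\left((\tau_2-\tau)\Delta t>\frac{3L}{2\lambda_1}\right)\le\frac{Ce^{-9L/8}}{h}=o(1).
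\]
Outside these two events, one of the line phases ends by time $\tau+3L/(2\lambda_1\Delta t)$. By Proposition~\ref{ratchet}, that particle begins its final phase at most $C$ steps later, at a time $\tau_3$.

\medskip\noindent\textbf{Step 3: Refinement.}
In the final phase $Y_n\in Q$. By Lemma~\ref{landscape}(c) and $\gamma A\le1$, there is a fixed $\omega<1$ with $\|V_{n+1}-v^*\|\le\omega\|Y_n-v^*\|$. Write $Z_n$ for the untruncated pair of Gaussian vectors of this particle. Since $\Delta t=O(\eps^2)$,
\[
\eps^{-1}\|Y_{n+1}-v^*\|\le\omega\,\eps^{-1}\|Y_n-v^*\|+C\|Z_{n+1}\|+C\eps .
\]
At time $\tau_3$ the scaled distance is $O(\sqrt L)$. Thus, for $L\le l\le2L$,
\[
\eps^{-1}\|Y_{\tau_3+l}-v^*\|\le o(1)+C\sum_{j=0}^{l-1}\omega^j\|Z_{\tau_3+l-j}\| .
\]
Extend the sum to all $j\ge0$ using independent Gaussian vectors. The result is a stationary ergodic sequence in $l$. Its law does not depend on $\eps$, and its marginal has $0$ in its support. So its minimum over $L\le l\le2L$ tends to zero in probability. By Lemma~\ref{landscape}(c), some iterate has $\CE<\CE(v^*)+\delta$ with probability $1-o(1)$.

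The three steps use at most $(1+3L/(2\lambda_1))/\Delta t+2L+C\le n_\eps$ iterations. They fail with total probability at most $3/10+o(1)$. \qed

\section{Proof of Theorem~\ref{lower}}\label{app:lower}

By Lemma~\ref{landscape}(c), success requires a particle to enter $B_{R_1h}$.

\medskip\noindent\textbf{Multistart PG.}
Fix $C_3\ge1$ with the following property: whenever $|I|\le d-1$ and $|s_j(x)|\le t$ for $j\in I$, there is a point $y$ with $s_j(y)=0$ for $j\in I$ and $\|x-y\|\le C_3th$. Choose $t_0\ge1$ so that $|\psi'(s)|\le\eps^{k+1}$ for $|s|\ge t_0$. Put $t_l=(1+3C_3\sqrt A)^lt_0$.

Let $Rh\le\|x\|\le r_0/2$, where $R$ is a large constant. For some $l\le M$, none of the $M$ numbers $|s_j(x)|$ lies in $(t_l,t_{l+1}]$. The set $I=\{j:|s_j(x)|\le t_l\}$ has at most $d-1$ elements if $R$ is large. Take the corresponding point $y$. On the ball $B_{2C_3t_lh}(y)$ we have $|s_j|\ge t_0$ for $j\notin I$. Hence, on that ball,
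\[
P_\mu(v)-y=\Big(\mathrm{Id}-\frac{\mu}{\eps^2}\sum_{j\in I}w(s_j(v))\,a_ja_j^\top\Big)(v-y)+O(\eps^{k+1}h).
\]
The matrix has norm at most $1$, because $\mu\le2\eps^2/A$. So a run from $x$ stays in this ball for $\eps^{-k}$ iterations. If $R>R_1+3C_3t_M$, it does not enter $B_{R_1h}$.

By Assumption~\ref{assump}(i), all PG steps have length $o(1)$. A run that starts outside $B_{r_0/2}$ must therefore visit such a point $x$ before it can enter $B_{R_1h}$. Thus success requires an initial particle in $B_{Rh}$, which has probability at most $CNh^d$. This proves (a).

\medskip\noindent\textbf{A superharmonic function for projected CBO.}
Truncate the Gaussian coordinates at $C\sqrt L$, with $C$ large in terms of $k$ and $d$. This changes the run with probability at most $CN\eps^d$. All steps now have length $O(h)$.

Use the coordinates $y=D(\bar v)^{-1}v$. Suppose that a particle is at a point $v$ near the origin and that $\|m_n-\bar v\|\le\eta$. Its increment in $y$ has mean $O(\Delta t)$ and third absolute moment $O(\eps\Delta t)$. Its covariance is $\tilde\sigma^2\Delta t\,(\mathrm{Id}+O(\eta+\|y\|))$, where the scalar $\tilde\sigma=\sigma_1+o(1)$ accounts for the truncation.

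If $d\ge3$, take $q'\in(q,d-2)$, $\vartheta=q/q'$ and $\phi(y)=\|y\|^{-q'}$. For $\|v\|\ge\eps^\vartheta\gg h$, Taylor's formula shows that the expected increment of $\phi$ is
\[
\Delta t\,\|y\|^{-q'-2}\left(-\tfrac12\tilde\sigma^2q'(d-2-q')+O(\eta+\|y\|+\eps/\|y\|)\right).
\]
If $d=2$, we need only the case $\eta=0$. Take $\vartheta=1/2$ and $\phi(y)=-\log\|y\|-\|y\|^{1/2}$. The expected increment is
\[
\Delta t\,\|y\|^{-3/2}\left(-\tfrac18\tilde\sigma^2+O(\|y\|^{1/2}+\eps\|y\|^{-3/2})\right).
\]
In both cases we can fix small $r$ and $\eta$, both at most $\|\bar v\|/10$, such that $\phi\ge0$ for $v\in B_{2r}$ and the expected increment is negative for $\eps^\vartheta\le\|v\|\le r$.

Let $u$ be $\phi$ multiplied by a smooth cutoff that equals $1$ on $B_r$ and vanishes outside $B_{3r/2}$. Whenever $\|V^i_n\|\ge\eps^\vartheta$ and $\|m_n-\bar v\|\le\eta$,
\begin{equation}\label{super}
\E[u(V^i_{n+1})-u(V^i_n)\mid\text{past}]\le C\Delta t\,\one\{V^i_n\in B_{2r}\}.
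\end{equation}
Also $\int u\,d\rho_0\le C$, because the density is bounded.

Put $S_n^2=\frac1N\sum_{i=1}^N\|V^i_n-\bar v\|^2$. Let $\tau$ be the first time at which a particle lies in $B_{\eps^\vartheta}$ or, in case (c), $S_n>\eta/2$. We show below that $\|m_n-\bar v\|\le\eta$ for $n<\tau$, and that
\begin{equation}\label{occ}
\E\sum_{n<\tau}\sum_{i=1}^N\one\{V^i_n\in B_{2r}\}\,\Delta t\le CN .
\end{equation}
Then \eqref{super} gives $\E\sum_iu(V^i_{n\wedge\tau})\le CN$ for all $n$. On $B_{\eps^\vartheta}$, which contains $B_{R_1h}$, we have $u\ge c\eps^{-q}$ if $d\ge3$ and $u\ge cL$ if $d=2$. So a particle lies in $B_{\eps^\vartheta}$ at time $\tau$ with probability at most $CN\eps^q$ or $CN/L$, respectively.

\medskip\noindent\textbf{Case (b).}
Before $\tau$, the added particle remains the best one and does not move, so $m_n=\bar v$. Since $\Pi_K$ is nonexpansive,
\[
\E\left[\|V^i_n-\bar v\|^2\one\{n<\tau\}\right]\le C\left((1-\lambda_1\Delta t)^2+\sigma_1^2\Delta t\right)^n\le Ce^{-cn\Delta t}.
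\]
This gives \eqref{occ} and proves (b).

\medskip\noindent\textbf{Case (c).}
Take $\eta\le\eta_0$. Before $\tau$, at least three quarters of the particles lie in $B_{\eta_0}(\bar v)$, and these particles have the largest weight. So every normalized weight is at most $2/N$, whatever the value of $\alpha$. By Jensen's inequality,
\[
\|m_n-x\|^2\le\frac2N\sum_i\|V^i_n-x\|^2\qquad\text{for all }x .
\]
Taking $x=\bar v$ gives $\|m_n-\bar v\|\le\eta$. Taking $x$ to be the empirical mean gives $\frac1N\sum_i\|V^i_n-m_n\|^2\le3\Gamma_n$, where $\Gamma_n=\frac1{2N^2}\sum_{i,j}\|V^i_n-V^j_n\|^2$ is the empirical variance. Using nonexpansiveness of $\Pi_K$ and $\Gamma_n\le S_n^2\le\eta^2$, we obtain for $n<\tau$
\begin{align*}
\E[\Gamma_{n+1}\mid\text{past}]&\le\left((1-\lambda_1\Delta t)^2+3\sigma_1^2\Delta t\right)\Gamma_n,\\
\E[S_{n+1}^2\mid\text{past}]&\le S_n^2+C\eta\,\Delta t\sqrt{\Gamma_n}.
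\end{align*}

Let $\varrho^2=\int\|v-\bar v\|^2d\rho_0$. The first inequality gives $\E[\Gamma_n\one\{n<\tau\}]\le\varrho^2e^{-cn\Delta t}$. Before $\tau$, the empirical mean is within $\eta$ of $\bar v$, so at most $CN\Gamma_n$ particles lie in $B_{2r}$. This proves \eqref{occ}. Summing the second inequality gives $\E S^2_{n\wedge\tau}\le\varrho^2+C\eta\varrho$, with $C$ independent of $\rho_0$. Since $\varrho\le\diam K$, it follows that $\P(\tau<\infty,\ S_\tau>\eta/2)\le C_0\varrho$. Adding this to the hitting probability proves (c). \qed

\end{document}
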